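# Convergence of Extended Primal-Dual Schemes at Degenerate Solutions with Application to Nonlinear Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the six extended primal-dual schemes of Gao, Pan and Chen for nonconvex problems with a nonlinear forward operator. Their analysis uses a three-point nonlinearity restriction when the optimal dual variable is nonzero, and a tangential cone condition when it vanishes. We replace both by one weaker requirement: the operator, weighted by the optimal dual variable, lies above its tangent plane at the solution. This requirement cannot be weakened, and it is void when the dual variable vanishes. Under a Kurdyka–Łojasiewicz inequality and a qualification condition on the convex terms, all six schemes converge locally with classical constant step sizes, at the rates of gradient descent. Solutions need not be isolated, and the convex terms need not be polyhedral. A counterexample shows that the original theorem is false as stated and that the Kurdyka–Łojasiewicz inequality cannot be omitted. For spectral computed tomography with consistent data, we obtain local convergence in every scanning configuration.

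## 1. Introduction

Many imaging modalities lead to a nonlinear system $K(f)=g$, where $f$ is the unknown image and $g$ is the measurement. In spectral computed tomography (CT) and in phase retrieval, the components of $K$ are, respectively,

$$K_j(f)=\ln\sum_{m}s_{jm}\exp\Big(-\sum_{d}b_{dm}\,a_j^{T}f_d\Big)\qquad\text{and}\qquad K_j(f)=|\langle a_j,f\rangle|^2. \tag{1.1}$$

Adding regularization and constraints gives the model

$$\min_{f\in\mathcal X}\ \Phi(f):=F(K(f))+E(Af)+G(f). \tag{1.2}$$

Here $\mathcal X,\mathcal Y_K,\mathcal Y_A$ are Euclidean spaces, $K:\mathcal X\to\mathcal Y_K$ is differentiable, $A:\mathcal X\to\mathcal Y_A$ is linear, and $F,E,G$ are proper, convex and lower semicontinuous (l.s.c.). We call $\hat\beta=(\hat f,\hat u,\hat v)$ a *solution* if

$$\hat s:=-\nabla K(\hat f)^T\hat u-A^T\hat v\in\partial G(\hat f),\qquad \hat u\in\partial F(K(\hat f)),\qquad \hat v\in\partial E(A\hat f). \tag{1.3}$$

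For linear $K$, the model is solved by the Chambolle–Pock algorithm [4]. Valkonen [17] extended that algorithm to nonlinear $K$ and proved local convergence under metric regularity. Clason, Mazurenko and Valkonen [6] replaced metric regularity by a three-point growth condition. When $\hat u=0$, their condition uses strong monotonicity of $\partial G$ to offset the curvature of $K$.

Gao, Pan and Chen [11] placed these methods in a framework of six schemes and dispensed with strong convexity of $G$. Their main result [11, Theorem 4.9] assumes $\hat u\ne0$ and a three-point nonlinearity restriction. They treat $\hat u=0$ only for spectral CT, through a tangential cone condition [11, Theorem 5.4].

Other results rely on the Kurdyka–Łojasiewicz (KL) inequality. Tapia-Riera, Castera and Papadakis [16] treat a linear operator with a smooth dualized term. Closest to the case of two nonsmooth terms is the work of Lin, Yang, Chen and Ma [13] on the alternating direction method of multipliers. They prove global convergence and KL rates for a sufficiently large penalty, assuming subtransversality of the subdifferential graphs. We know of no result that covers the schemes of [11] at a degenerate solution with their ordinary step sizes and with nonsmooth, nonpolyhedral $G$ and $E$.

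In this work, the only restriction on the nonlinearity, apart from smoothness, is

$$k(f):=\big\langle\hat u,\ K(f)-K(\hat f)-\nabla K(\hat f)(f-\hat f)\big\rangle\ \ge 0\quad\text{for $f$ near $\hat f$}. \tag{1.4}$$

Our main result, Theorem 4.7, improves on [11] in the following ways.

- It replaces the three-point restriction by its consequence (1.4), which cannot be weakened.
- It includes $\hat u=0$ for general $K$, with no tangential cone or rank condition.
- It needs no lower bound on the modulus of strong convexity of $F^*$, allows a larger range of step sizes, and gives sharp rates.

We add a KL inequality, a qualification condition and some smoothness, so the theorem does not contain the statement of [11] literally. No correct theorem does, because that statement is false (Proposition 3.1). We do not know whether the qualification condition is necessary.

Section 2 collects preliminaries, and Section 3 recalls the schemes and the existing analysis. Section 4 contains the convergence theory, which Section 5 applies to imaging. Section 6 concludes. The longer proofs are in Appendix A.

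## 2. Preliminaries

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, $\partial$ for the limiting subdifferential, and $\Delta x^n=x^n-x^{n-1}$. The letters $c,C$ denote positive constants that depend only on the problem, the solution $\hat\beta$ and the step sizes. The notation $a\lesssim b$ means $a\le Cb$.

**Definition 2.1 (KL inequality).** The function $\Phi$ satisfies the KL inequality at $\hat f$ if there is a continuous concave $\psi:[0,t_0)\to[0,\infty)$, with $\psi(0)=0$ and a continuous positive derivative on $(0,t_0)$, such that

$$\psi'\big(\Phi(f)-\Phi(\hat f)\big)\operatorname{dist}\big(0,\partial\Phi(f)\big)\ge1 \tag{2.1}$$

for all $f$ near $\hat f$ with $0<\Phi(f)-\Phi(\hat f)<t_0$. It has *exponent* $\vartheta\in[\frac12,1)$ if one can take $\psi(t)=Ct^{1-\vartheta}$.

**Proposition 2.2 ([3, Theorem 3.1]).** A subanalytic function that has a closed domain and is continuous on it satisfies the KL inequality with some exponent at each critical point.

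We also use two standard consequences of the descent lemma. Let $h$ have a Lipschitz gradient near $0$. For $x,p$ near $0$,

$$|\nabla h(x)|^2\lesssim h(x)\qquad\text{if $h\ge0$ near $0$ and $h(0)=0$}, \tag{2.2}$$

$$h(p)-h(x)\le\langle\nabla h(p),p-x\rangle-c|\nabla h(p)-\nabla h(x)|^2\qquad\text{if $h$ is convex}. \tag{2.3}$$

## 3. The extended primal-dual schemes

### 3.1. The six schemes

As in the analysis of [11], the extrapolation parameter equals one. Given $\tau,\sigma_K,\sigma_A>0$ and $\beta^0=(f^0,u^0,v^0)$, put $f^{-1}=f_\theta^0=f^0$ and compute $\beta^{n+1}$ from

$$\begin{aligned}
f^{n+1}&=\operatorname{prox}_{\tau G}\big(f^n-\tau\nabla K(p^n)^Tu^n-\tau A^Tv^n\big),\qquad f_\theta^{n+1}=2f^{n+1}-f^n,\\
u^{n+1}&=\operatorname{prox}_{\sigma_KF^*}\big(u^n+\sigma_K[K(q^{n+1})+\nabla K(q^{n+1})(f_\theta^{n+1}-q^{n+1})]\big),\\
v^{n+1}&=\operatorname{prox}_{\sigma_AE^*}\big(v^n+\sigma_AAf_\theta^{n+1}\big).
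\end{aligned} \tag{3.1}$$

The schemes differ in the points of linearization. The constant $\nu$ in the table enters our step size condition.

| Scheme | I | II | III | IV | V | VI |
|---|---|---|---|---|---|---|
| $p^n$ | $f_\theta^n$ | $f^n$ | $f^n$ | $f^n$ | $f_\theta^n$ | $f_\theta^n$ |
| $q^{n+1}$ | $f_\theta^{n+1}$ | $f^{n+1}$ | $f_\theta^{n+1}$ | $f^n$ | $f^{n+1}$ | $f^n$ |
| $\nu$ | $2$ | $1/2$ | $1/2$ | $1/2$ | $2$ | $2$ |

Schemes III and IV are those of [17].

### 3.2. Relationship to the existing analysis

The nonlinearity restriction [11, Assumption 3] requires $\hat u\neq0$ and

$$\langle\nabla k(x),f-\hat f\rangle+\big\langle K(\hat f)-K(f)-\nabla K(f)(\hat f-f),\,u-\hat u\big\rangle\ge-\gamma_1|u-\hat u|^2-\lambda_1|f-x|^2 \tag{3.2}$$

for $f,x$ in a ball around $\hat f$ and $u$ in a ball around $\hat u$. Theorem 4.9 of [11] also assumes that $\nabla K$ is Lipschitz, that $\partial F^*$ is strongly monotone at $\hat u$ with a large enough modulus, and that the steps are small enough. It asserts that scheme I converges from every point of an explicit neighborhood of $\hat\beta$.

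The proof there infers the Cauchy property from $\sum|\Delta f^n|^2<\infty$. This gap cannot be closed.

**Proposition 3.1.** There is a problem on $\mathbb R^2$, with convex $C^4$ components $K_j$, together with step sizes and initial points, for which all hypotheses of [11, Theorem 4.9] hold and none of the six schemes converges.

*Proof.* See Appendix A.1. ∎

**Remark 3.2.** For $\hat u=0$, the argument of [11] rests on the tangential cone condition

$$|K(f)-K(\tilde f)-\nabla K(\tilde f)(f-\tilde f)|\lesssim|K(f)-K(\tilde f)|,$$

claimed for spectral CT in [11, Lemma 5.3]. It fails already for one ray. Take $K(f)=\ln(\frac12e^{-f_1-2f_2}+\frac12e^{-2f_1-f_2})$, so that $K(1+t,1-t)=\ln\cosh t-3$. For $f=(1+t,1-t)$ and $\tilde f=(1-t,1+t)$, the right side is zero and the left side is $2t\tanh t$. Gao and Chen [10] have also noted that this condition is ill suited to such operators.

## 4. Convergence analysis

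### 4.1. Basic assumptions

Fix a solution $\hat\beta$. The components of $K$ need not be convex.

**Assumption A (Smoothness).** The map $\nabla K$ is Lipschitz near $\hat f$, and $F$ has a Lipschitz gradient near $K(\hat f)$.

The condition on $F$ holds whenever $F^*$ is strongly convex, whatever the modulus.

**Assumption B (Tangent plane condition).** Inequality (1.4) holds, and near $\hat f$ the function $k$ is convex or of class $C^4$.

Let $\ell\geq 0$ be a Lipschitz constant of $\nabla k$ on some neighborhood of $\hat f$. If $\hat u=0$, then $k\equiv0$, so Assumption B is void and we take $\ell=0$.

**Assumption C (KL inequality).** The objective $\Phi$ satisfies the KL inequality at $\hat f$.

For the last assumption, split $G=G_0+G_1$ and $E=E_0+E_1$ into proper convex l.s.c. functions, where $G_0$ and $E_0$ have Lipschitz gradients near $\hat f$ and $A\hat f$. Any summand may be zero. Put

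$$\hat s_1=\hat s-\nabla G_0(\hat f),\quad \hat v_1=\hat v-\nabla E_0(A\hat f),\quad \mathcal C=\partial G_1^*(\hat s_1)-\hat f,\quad\mathcal D=\partial E_1^*(\hat v_1)-A\hat f.$$

**Assumption D (Qualification condition).** For some such splitting, there is a subspace $\mathcal L\subset\mathcal Y_A$ such that:

1. $A\mathcal C-\mathcal D$ contains a neighborhood of $0$ in $\mathcal L$;
2. $A(f-\hat f)\in\mathcal L$ and $y-A\hat f\in\mathcal L$ whenever $s\in\partial G_1(f)$, $v\in\partial E_1(y)$, and $(f,s,y,v)$ is near $(\hat f,\hat s_1,A\hat f,\hat v_1)$.

For $\mathcal L=\mathcal Y_A$, part 2 is void and part 1 is a condition of Robinson's type [14]. Smaller subspaces allow nonunique multipliers.

**Proposition 4.1.** Assumption D holds in each of the following cases.

(a) $E$ has a Lipschitz gradient near $A\hat f$; or $G$ has a Lipschitz gradient near $\hat f$ and $A$ is onto.

(b) $\hat u=0$, $\hat v=0$, and $Af^\circ\in\operatorname{int}\operatorname{argmin}E$ for some $f^\circ\in\operatorname{argmin}G$.

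(c) $G_1^*$ and $E_1^*$ agree with polyhedral convex functions near $\hat s_1$ and $\hat v_1$, and $\hat v$ lies in the relative interior of $\mathcal V=\{v:(\hat f,\hat u,v)\text{ is a solution}\}$.

*Proof.* See Appendix A.2. ∎

**Remark 4.2.** Taking $x=f$ and $u=\hat u$ in (3.2) gives $\langle\nabla k(f),f-\hat f\rangle\ge0$. Integration along rays shows that (3.2) implies (1.4).

**Remark 4.3.** Case (b) does not imply the subtransversality condition of [13]. That condition bounds the distance from a point $(f,s,y,v)\in\operatorname{gph}\partial G\times\operatorname{gph}\partial E$ to the graph points with $y=Af$ by a multiple of $|Af-y|$.

Let $A=I$ on $\mathbb R^2$, let $G$ be the indicator of $\{f_2\ge f_1^2\}$, and let $E(y)=\max(-y_2,0)$. The interior condition in (b) holds. Consider $f=(t,t^2)$, $s=0$, $y=(t,0)$, $v=(0,-t)$ for small $t>0$. Here $|Af-y|=t^2$. Every graph point with $y=f$ has $f=0$ or $v=0$, so the distance is at least $t$.

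### 4.2. Convergence results

Throughout this subsection, Assumptions A, B and D hold and the step sizes satisfy

$$\tau\Big(\big\|\sigma_K\nabla K(\hat f)^T\nabla K(\hat f)+\sigma_AA^TA\big\|+\nu\ell\Big)<1. \tag{4.1}$$

For $\hat u=0$ this is the classical condition of [4] for the linearized operator. For $\nu=\frac12$ it has the form known from convex problems with a smooth term [7].

We first normalize the problem. Translate so that $\hat f=0$, and put

$$\mathcal K(f)=(K(f)-K(0),Af),\qquad\eta^n=(u^n-\hat u,v^n-\hat v),\qquad\Sigma=\operatorname{diag}(\sigma_KI,\sigma_AI).$$

For $\xi=(f,z,y)$ define

$$\Gamma(\xi)=G(f)+F(K(0)+z)+E(y)-\Phi(0)-\langle\hat s,f\rangle-\langle\hat u,z\rangle-\langle\hat v,y\rangle .$$

Subtracting from each of $G_0,G_1,F,E_0,E_1$ its supporting affine function gives

$$\Gamma(\xi)=S(\xi)+\tilde G(f)+\tilde E(y).$$

All three terms are convex, nonnegative and zero at the origin. The function $S$ collects $G_0,F,E_0$ and has a Lipschitz gradient near $0$. Moreover, $\operatorname{argmin}\tilde G=\mathcal C$ and $\operatorname{argmin}\tilde E=\mathcal D$. By (1.3),

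$$\varphi(f):=\Phi(f)-\Phi(0)=k(f)+\Gamma(f,\mathcal K(f)).$$

Thus $\varphi\ge0$ on some ball $|f|\le\rho_0$.

For $n\ge1$, the iteration (3.1) says that $(s^n,\eta^n)\in\partial\Gamma(\xi^n)$, where $\xi^n=(f^n,\zeta^n)$ and

$$\begin{aligned}
s^n&=-\tau^{-1}\Delta f^n-\nabla k(p^{n-1})-\nabla\mathcal K(p^{n-1})^T\eta^{n-1},\\
\zeta^n=(z^n,y^n)&=\mathcal K(q^n)+\nabla\mathcal K(q^n)(f_\theta^n-q^n)-\Sigma^{-1}\Delta\eta^n .
\end{aligned} \tag{4.2}$$

Finally, let $w=(0,P_{\mathcal L^\perp}(v^1-\hat v))$, where $P$ denotes orthogonal projection, and put $b^n=\eta^n-w$.

The first lemma shows that $k$ behaves almost like a convex function where it is small.

**Lemma 4.4.** For each $\ell'>\ell$ there is a constant $C$ such that, for $x,p$ near $0$,

$$\langle\nabla k(p)-\nabla k(x),p-x\rangle\ge\frac{1}{\ell'}|\nabla k(p)-\nabla k(x)|^2-C\big(\sqrt{k(x)}\,|p-x|^2+|p-x|^4\big).$$

*Proof.* See Appendix A.3. ∎

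The second lemma contains everything we need from Assumption D.

**Lemma 4.5.** (a) If $n\ge1$ and $\beta^0,\dots,\beta^n$ lie in a sufficiently small fixed neighborhood of $\hat\beta$, then $Af^n-y^n\in\mathcal L$ and

$$|b^n|\lesssim|\nabla S(\xi^n)|+|\nabla k(p^{n-1})|+|\Delta\beta^n|.$$

(b) If $(x,y)$ is near $0$ and $Ax-y\in\mathcal L$, there is $x'$ with $|x'-x|\lesssim|Ax-y|$ and $\tilde G(x')+\tilde E(Ax')\le\tilde G(x)+\tilde E(y)$.

*Proof.* See Appendix A.4. ∎

We prove descent over blocks of at most $N$ iterations, measured by the Moreau envelope

$$\varphi_N(f)=\min_{|x|\le\rho_0}\Big\{\varphi(x)+\frac{|x-f|^2}{2\tau N}\Big\}. \tag{4.3}$$

Suppose the objective gap is about $\delta^2$. Then the nonconvexity has size $\delta$ and is harmless for $N\ll1/\delta$ steps. The dual variables cause an error of order $\delta^2/N$ per block. The KL inequality supplies block lengths $N\ll1/\delta$ for which the descent exceeds this error.

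Using the envelope as a Lyapunov function follows Davis and Drusvyatskiy [8]. We also compare the iterates with their exponential average. Zhang and Luo [18] build such an average into their algorithm, whereas here it appears only in the proof.

**Lemma 4.6 (Block descent).** There are positive constants $\rho,\Lambda,N_0,\chi_0,c_1,C_1$ with the following property. Let $N\ge N_0$ be a multiple of $4$, and let $0<\delta\le\chi_0/N$. Suppose that $m\ge1$, that $|\beta^j-\hat\beta|\le\rho$ for $j\le m$, and that

$$\varphi_N(f^m)\le\delta^2,\qquad|b^m|+|\Delta\beta^m|+|\Delta f^{m-1}|\le\Lambda\delta. \tag{4.4}$$

Let $x$ attain the minimum in $\varphi_N(f^m)$, and put $R=|f^m-x|$. Then there are an index $n\in(m,m+N]$ and a number $Z\ge R$ such that

$$\varphi_N(f^n)\le\varphi_N(f^m)-\frac{c_1Z^2-C_1\delta^2}{N}, \tag{4.5}$$

$$|f^n-f^m|\le C_1Z,\qquad\max_{m\le j\le n}\big(|f^j-f^m|+|b^j|\big)\le C_1\sqrt N\delta, \tag{4.6}$$

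$$|b^n|+|\Delta\beta^n|+|\Delta f^{n-1}|\le\Lambda\delta/2. \tag{4.7}$$

*Proof.* See Appendix A.5. ∎

We can now state the main result.

**Theorem 4.7.** Let Assumptions A–D hold at a solution $\hat\beta$. Consider any of the schemes I–VI, with step sizes satisfying (4.1). For every neighborhood $U$ of $\hat\beta$ there is a neighborhood $U_0$ such that, for every $\beta^0\in U_0$, the iterates stay in $U$ and converge to a solution $\beta^*=(f^*,\hat u,v^*)$ with $\Phi(f^*)=\Phi(\hat f)$.

If the KL inequality has exponent $\vartheta$, then

$$|\beta^n-\beta^*|=\begin{cases}O(e^{-cn}),&\vartheta=\frac12,\\[2pt] O\big(n^{-\frac{1-\vartheta}{2\vartheta-1}}\big),&\frac12<\vartheta<1.\end{cases} \tag{4.8}$$

*Proof.* See Appendix A.6. ∎

**Remark 4.8 (Sharpness).**

(i) *Condition (1.4) cannot be weakened as a condition on $K$ and $\hat u$.* Suppose that $K$ is analytic and (1.4) fails. Take $F=\langle\hat u,\cdot\rangle$, $G=-\langle\nabla K(\hat f)^T\hat u,\cdot\rangle$ and $E=0$. All the other assumptions hold, and $\Phi-\Phi(\hat f)=k$. From $(f^0,\hat u,0)$ the iteration is $f^{n+1}=f^n-\tau\nabla k(p^n)$.

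While the iterates stay near $\hat f$, the descent lemma and (4.1) show that $k(f^n)$ is nonincreasing in schemes II–IV. In the other schemes $k(f^n)+\frac\ell2|\Delta f^n|^2$ is nonincreasing. Hence the conclusion fails for the points $f^0$ with $k(f^0)<0$, and these accumulate at $\hat f$.

(ii) *Assumption C cannot be omitted.* In the example of Appendix A.1, all the other hypotheses hold at each point of the unit circle. Initial points arbitrarily close to the circle give divergent sequences.

(iii) *The rates are attained.* They are the usual KL rates of descent methods [2]. Take $K(f)=f^{2m}$ with $m\ge2$, $F(z)=z$ and $G=E=0$. Scheme III is then gradient descent, $\vartheta=1-\frac1{2m}$, and $f^n$ has exact order $n^{-1/(2m-2)}$.

**Remark 4.9 (Step sizes).** Theorem 4.9 of [11] uses a parameter $\kappa\in(0,1)$. Its step restrictions imply $8\lambda_1\tau<\kappa$, and they make $\tau$ times the norm in (4.1) less than $1-\kappa$. If $k\in C^2$, then (3.2) with $u=\hat u$ and $f-\hat f=\hat f-x$ gives $\|\nabla^2k(\hat f)\|\le4\lambda_1$. So those restrictions imply (4.1).

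## 5. Application to nonlinear imaging

Let $K$ be the spectral CT operator in (1.1), with arbitrary rays and spectra. Let $A$ be the discrete gradient, which annihilates constant images. Let $\operatorname{TV}(f)$ be any norm of $Af$; this includes isotropic and anisotropic total variation. We consider the penalized model of [11] and a constrained model of the kind used in [5]:

$$\min_{f\ge0}\ \tfrac12|K(f)-g|^2+\lambda\operatorname{TV}(f),\qquad\lambda\ge0, \tag{5.1}$$

$$\min_{f\ge0}\ \tfrac12|K(f)-g|^2\quad\text{subject to}\quad\operatorname{TV}(f)\le t,\qquad t>0. \tag{5.2}$$

In both models $G$ is the indicator of the nonnegative orthant, and $\hat u=K(\hat f)-g$.

**Corollary 5.1.** Let $\hat f\geq 0$ satisfy $K(\hat f)=g$. Assume $\lambda\operatorname{TV}(\hat f)=0$ for (5.1), or $\operatorname{TV}(\hat f)\le t$ for (5.2). Suppose that

$$\tau\big\|\sigma_K\nabla K(\hat f)^T\nabla K(\hat f)+\sigma_AA^TA\big\|<1.$$

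Then each of the six schemes, started near $(\hat f,0,0)$, converges at a rate of the form (4.8). The limit $f^*$ is a global minimizer with $K(f^*)=g$.

*Proof.* The point $(\hat f,0,0)$ satisfies (1.3). Assumptions A and B are immediate. Assumption C follows from Proposition 2.2, because $K$ is analytic and the remaining terms are semialgebraic for a semialgebraic norm. We restrict the corollary to such norms, which include both forms of total variation.

Assumption D follows from Proposition 4.1. For (5.2), use case (b) with $f^\circ=0$. For (5.1) with $\lambda=0$, use case (a).

For (5.1) with $\lambda>0$, the function $G^*$ is polyhedral and $E^*$ vanishes near $0$. If $v\in\mathcal V$, the entries of $A^Tv$ are nonnegative and sum to zero. Therefore $\mathcal V$ is the intersection of $\ker A^T$ with the dual ball of radius $\lambda$. Its relative interior contains $0$, so case (c) applies.

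Theorem 4.7 now gives convergence with $\Phi(f^*)=\Phi(\hat f)=0$. ∎

The assumptions on $\hat f$ hold at every solution with $\hat u=0$, since such an $\hat f$ minimizes $G+E\circ A$. No rank condition is involved, so sparse-view and limited-angle scans are included. The proof applies to every analytic $K$. In particular, it covers consistent phase retrieval under semialgebraic convex constraints that satisfy Proposition 4.1(b).

For $\hat u\ne0$, Theorem 4.7 applies to (5.1) with anisotropic total variation whenever (1.4) holds and $\hat v\in\operatorname{ri}\mathcal V$. It does not cover residuals for which $\sum_j\hat u_j\nabla^2K_j(\hat f)$ has a negative eigenvalue. The restriction (3.2) excludes these as well.

## 6. Conclusion

We proved local convergence of all six extended primal-dual schemes, with sharp rates, under the tangent plane condition (1.4). One argument covers vanishing and nonvanishing optimal dual variables. We also showed that the convergence theorem of [11] needs an additional hypothesis. It remains open whether Assumption D can be removed when $K$ is analytic and $G$ and $E$ are semialgebraic.

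## Appendix A. Theoretical proofs

### A.1. Proof of Proposition 3.1

The construction is in the spirit of the smooth functions with nonconvergent gradient trajectories discussed in [1]. Here the function must also increase along rays.

*The problem.* Use polar coordinates with $|f|=1+s$ and angle $\alpha$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $g_j=\cos\alpha$ for even $j$ and $g_j=\sin\alpha$ for odd $j$. Define $k=0$ for $s\le0$, and for $s>0$ set

$$k=\int_0^s\frac{t^8\,dt}{1+t^8}+\sum_{j\ge0}2^{-6j}\Big[(1+g_j)\chi(2^{j+2}s-4)+(1-g_j)\chi(2^{j+2}s-7)\Big].$$

The $j$th summand is nondecreasing in $s$ and varies only where $1\le2^js\le2$. Derivatives of $k$ of order $i\le5$ are therefore $O(s^{6-i})$ as $s\downarrow0$. Hence $k\in C^5$, and for $s>0$,

$$\partial_sk\ge\frac{s^8}{1+s^8},\qquad|\nabla k|\lesssim\min(s^5,1),\qquad\|\nabla^2k\|\lesssim\min(s^4,1).$$

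The Hessian of $s_+^5$ has eigenvalues $20s_+^3$ and $5s_+^4/(1+s_+)$. So for a large constant $a$, both components of $K=(k+as_+^5,\ as_+^5)$ are convex and $C^4$.

Take $\hat u=(1,-1)$, $F=\langle\hat u,\cdot\rangle$, $G=E=0$, $A=0$ and $\hat\beta=(0,\hat u,0)$. Then $k$ is the function in (1.4). The conjugate $F^*$ is the indicator of $\{\hat u\}$, which is strongly convex with every modulus.

*The hypotheses of [11].* Let $|x|,|f|\le4$ and $s=(|x|-1)_+$. The remainder $r(f)=\nabla K(f)f-K(f)$ is Lipschitz on this ball. Also $|\nabla k(x)|+|r(x)|\lesssim s^4$ and $\langle\nabla k(x),x\rangle\ge cs^8$. The left side of (3.2) is therefore at least

$$cs^8-Cs^4|f-x|-C(s^4+|f-x|)\,|u-\hat u|.$$

Young's inequality gives (3.2).

In [11, Lemma 4.8], take the three outer radii equal to $4$, the three inner radii equal to $3$, the two auxiliary parameters in $(0,1)$ equal to $\frac12$, and $\sigma_K=\sigma_A=\tau$. All step restrictions hold for small $\tau$. For $\beta^0=(f^0,\hat u,0)$, the initial condition reads $|f^0|\le3/\sqrt2$. We take any $f^0$ with $1<|f^0|\le2$.

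*Divergence.* Each scheme reduces to $\Delta f^{n+1}=-\tau\nabla k(p^n)$, where $|p^n-f^n|\le|\Delta f^n|$. Put $s_n=|f^n|-1$. Suppose that $s_n>0$ and $|\Delta f^n|\le s_n/2$, as is true for $n=0$. For small $\tau$,

$$|\Delta f^{n+1}|\le C\tau\min(s_n^5,1)\le s_n/3.$$

Thus $s_{n+1}\ge2s_n/3$, and both properties persist.

Suppose now that $f^n\to f^*$. Then $\nabla k(f^*)=0$, so $s_n\to0$. Choose the parity of $j$ for which $\nabla g_j(f^*)\neq0$, and let $j$ be large with this parity. Let $n_1$ be the last index with $s_{n_1-1}>1.7\cdot2^{-j}$. Let $n_2$ be the first later index with $s_{n_2}<1.3\cdot2^{-j}$. Note that $n_1\to\infty$ as $j\to\infty$.

The steps $\Delta f^n$ for $n_1\le n\le n_2$ are $O(2^{-5j})$. Hence $s_{n_1}-s_{n_2}\ge0.3\cdot2^{-j}$, and for $n_1\le n<n_2$ the point $p^n$ lies in the annulus $\frac54<2^js<\frac74$. There,

$$\Delta f^{n+1}=-\tau2^{-6j}\nabla g_j(p^n)+O(2^{-8j}).$$

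Since $\nabla g_j(p^n)\perp p^n$, we get $|f^{n+1}|^2-|f^n|^2=O(2^{-8j})$. This forces $n_2-n_1\ge c2^{7j}$. On the other hand, $\langle\Delta f^{n+1},\nabla g_j(f^*)\rangle\le-c2^{-6j}$ for each of these $n$. Therefore $|f^{n_2}-f^{n_1}|\ge c2^j$, which contradicts convergence. ∎

### A.2. Proof of Proposition 4.1

In (a), take $E_1=0$, which gives $\mathcal D=\mathcal Y_A$, or take $G_1=0$, which gives $A\mathcal C=\mathcal Y_A$. In (b), take $G_0=E_0=0$, so that $A\mathcal C-\mathcal D=A\operatorname{argmin}G-\operatorname{argmin}E$ has $0$ in its interior. In these cases $\mathcal L=\mathcal Y_A$ works.

For (c), recall that a polyhedral convex function agrees near each point of its domain with its first-order directional expansion [15]. Thus $\mathcal C$ is a polyhedron containing $0$, and for small $s$,

$$G_1^*(\hat s_1+s)=G_1^*(\hat s_1)+\langle s,\hat f\rangle+\sup_{x\in\mathcal C}\langle s,x\rangle .$$

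It follows that $\partial G_1^*(\hat s_1+s)\subset\hat f+\mathcal C$. It also follows that $\hat f\in\partial G_1^*(\hat s_1+s)$ exactly when the supremum is zero. The same statements hold for $E_1^*$ and $\mathcal D$.

Consequently, for small $v$, we have $\hat v+v\in\mathcal V$ exactly when $v$ lies in the polar cone of $\mathcal D-A\mathcal C$. Since $\hat v\in\operatorname{ri}\mathcal V$, this polar cone is a subspace. So the cone generated by the polyhedron $A\mathcal C-\mathcal D$ is a subspace $\mathcal L$.

A polyhedron containing $0$ agrees near $0$ with the cone it generates, which gives part 1 of Assumption D. Part 2 follows from $A\mathcal C\subset\mathcal L$ and $\mathcal D\subset\mathcal L$. ∎

### A.3. Proof of Lemma 4.4

Fix $\ell_1\in(\ell,\ell')$, and put $D(p)=k(p)-k(x)-\langle\nabla k(x),p-x\rangle$. The point $p'=p-\nabla D(p)/\ell_1$ satisfies $|p'-x|\le2|p-x|$, and the descent lemma gives

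$$D(p)\ge D(p')+\frac{|\nabla k(p)-\nabla k(x)|^2}{2\ell_1}. \tag{A.1}$$

If $k$ is convex, then $D(p')\ge0$. Adding (A.1) to the same inequality with $x$ and $p$ exchanged proves the lemma.

Now let $k\in C^4$. We use the bounds on Taylor coefficients of nonnegative functions that underlie the Fefferman–Phong inequality [9]. Fix a small $r>0$. Let $x$ be near $0$, let $\sqrt{k(x)}<\delta\le r^2$, and let $p=x+te$ with $|e|=1$ and $|t|\le r$. Uniformly in $x$ and $e$,

$$k(p)=k(x)+g_1t+g_2t^2+g_3t^3+O(t^4),$$

$$\langle\nabla k(p)-\nabla k(x),p-x\rangle=2g_2t^2+3g_3t^3+O(t^4).$$

Nonnegativity of $k$ at $x\pm te$ gives

$$|g_1t+g_3t^3|\le\delta^2+g_2t^2+Ct^4. \tag{A.2}$$

At $t=\sqrt\delta$ this shows $g_2\ge-(1+C)\delta$. So $\gamma:=g_2+(2+C)\delta$ is at least $\delta$, and it is bounded above.

Using (A.2) at $t$ and $2t$ to eliminate $g_1$, we obtain

$$6|g_3|t^3\le3\delta^2+6\gamma t^2+18Ct^4\qquad(0<t\le r/2).$$

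The choice $t=c\sqrt\gamma$ yields $|g_3|\lesssim\sqrt\gamma$. Put $\omega=\delta t^2+t^4$. By Young's inequality, $|g_3t^3|\le\iota g_2t^2+C_\iota\omega$ for every $\iota>0$. Hence, for every $\iota\in(0,2)$,

$$D(p)\ge-C\omega,\qquad\langle\nabla k(p)-\nabla k(x),p-x\rangle\ge(2-\iota)D(p)-C_\iota\omega .$$

Apply the first inequality at $p'$ in (A.1), and insert the result in the second with $2-\iota=2\ell_1/\ell'$. Letting $\delta\downarrow\sqrt{k(x)}$ completes the proof. ∎

### A.4. Proof of Lemma 4.5

By part 1 of Assumption D, there is $\varrho>0$ such that every $d\in\mathcal L$ with $|d|\le\varrho$ can be written as

$$d=Ax_d-y_d,\qquad x_d\in\mathcal C,\quad y_d\in\mathcal D,\quad|x_d|\le C. \tag{A.3}$$

To obtain the bound, represent the vertices of a small simplex around $0$ and take convex combinations.

(a) We have $u^n-\hat u=\nabla_zS(\xi^n)$, and

$$s:=s^n-\nabla_fS(\xi^n)\in\partial\tilde G(f^n),\qquad v:=v^n-\hat v-\nabla_yS(\xi^n)\in\partial\tilde E(y^n).$$

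The same holds at earlier indices, so part 2 of Assumption D gives $Af^j,y^j\in\mathcal L$ for $1\le j\le n$. For $j\geq 2$ it follows that $\Delta v^j=\sigma_A(2Af^j-Af^{j-1}-y^j)\in\mathcal L$. Therefore $b^n=(u^n-\hat u,P_{\mathcal L}(v^n-\hat v))$.

Since $x_d$ and $y_d$ are minimizers, $\langle s,x_d\rangle\le\langle s,f^n\rangle$ and $\langle v,y_d\rangle\le\langle v,y^n\rangle$. Thus

$$-\langle v,d\rangle\le\langle v,y^n-Af^n\rangle+\langle s+A^Tv,f^n-x_d\rangle .$$

Maximize over $d$, and use $y^n-Af^n\in\mathcal L$ and $|y^n-Af^n|\le\varrho/2$. This gives $|P_{\mathcal L}v|\lesssim|s+A^Tv|$. The claim now follows from (4.2), written as

$$s^n+A^T(v^n-\hat v)=-\tau^{-1}\Delta f^n-\nabla k(p^{n-1})-\nabla K(p^{n-1})^T(u^n-\hat u-\Delta u^n)+A^T\Delta v^n .$$

(b) Let $e=Ax-y$, which we may assume is nonzero. Apply (A.3) to $d=-\varrho e/|e|$. Put $t=|e|/(\varrho+|e|)$ and $x'=(1-t)x+tx_d$. Then $Ax'=(1-t)y+ty_d$ and $|x'-x|\lesssim|e|$. Convexity gives the inequality. ∎

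### A.5. Proof of Lemma 4.6

Shift the indices so that $m=0$. In Steps 1–4, the constants $c,C$ do not depend on $\Lambda$, $N$ or $\delta$. We fix $\Lambda\ge1$ in Step 4 in terms of these constants. We then take $N_0\ge\Lambda^2$ large and $\chi_0$ small.

Comparison with $0$ in (4.3) gives $|x|\le2|f^0|$. All points used below lie within $C(\rho+\sqrt N\delta)$ of their base points. Hence the local estimates apply once $\rho$ and $\chi_0$ are small.

**Step 1: Notation.** Put $\varepsilon=1/N$, $\mu=\varepsilon+N\delta$ and $B=\nabla\mathcal K(x)$. We use the usual primal-dual metric [12, 17], frozen at $x$:

$$M=\begin{pmatrix}\tau^{-1}I&-B^T\\-B&\Sigma^{-1}\end{pmatrix}.$$

Choose $\ell<\ell'<\ell''$ so that (4.1) still holds with $\ell''$. A Schur complement then gives

$$M-\nu\ell''\operatorname{diag}(I,0)\succeq cI. \tag{A.4}$$

Define averages $\bar\xi_j=(x_j,\bar\zeta_j)$, with $\bar\zeta_j=(\bar z_j,\bar y_j)$, by

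$$\bar\xi_0=(x,\mathcal K(x)),\qquad\bar\xi_j=(1-\varepsilon)\bar\xi_{j-1}+\varepsilon\xi^j .$$

Put $a^j=f^j-x_{j-1}$ for $j\ge1$, and $a^0=a^{-1}=0$. For indices up to $N$, set

$$\begin{gathered}
V_j=k(x_j)+\Gamma(\bar\xi_j),\qquad\mathcal E_j=NV_j+\tfrac12\big|(f^j-x_j,b^j)\big|_M^2,\\
I_n=\varepsilon\sum_{j=1}^n|a^j|^2,\qquad Z_n^2=R^2+I_n+\Lambda^2\delta^2,\\
T_j=|\Delta\beta^j|^2+|\Delta f^{j-1}|^2+|\nabla S(\xi^j)-\nabla S(\bar\xi_{j-1})|^2+|\nabla k(p^{j-1})-\nabla k(x_{j-1})|^2\quad(j\ge1).
\end{gathered}$$

Since $x_j-x_{j-1}=\varepsilon a^j$, the Cauchy–Schwarz inequality gives $|x_j-x|\le\sqrt{I_j}$.

We shall prove by induction that, for $0\le j\le N$,

$$V_j\le2\delta^2,\qquad|f^j-x|+|b^j|+|\Delta\beta^j|+|\Delta f^{j-1}|+Z_j\le C_0\sqrt N\delta. \tag{A.5}$$

The constant $C_0$ is fixed at the end of Step 3, and we require $C_0^2\chi_0\le1$. For $j=0$, (A.5) follows from (4.4), because $V_0=\varphi(x)\le\delta^2$ and $R^2\le2\tau N\delta^2$.

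Assume (A.5) for $j<n$. Write $Z=Z_n$, and let sums run over $1\le j\le n$. Put

$$t_j=Z+|a^j|+|a^{j-1}|+|a^{j-2}|.$$

The points $f^j,f_\theta^j,q^j,p^{j-1},x_{j-1}$ all lie within $Ct_j$ of $x$.

The map $(\beta^{j-1},f^{j-2})\mapsto\beta^j$ is locally Lipschitz, so $|\Delta\beta^n|\lesssim|\Delta\beta^{n-1}|+|\Delta f^{n-2}|$. Thus $t_j\lesssim C_0\sqrt N\delta$ for all $j\le n$, and

$$\varepsilon\sum t_j^2\lesssim Z^2,\qquad\sum(\delta t_j^2+t_j^4)\lesssim(N\delta+C_0^2N^2\delta^2)Z^2\lesssim\mu Z^2. \tag{A.6}$$

By (2.2), the bound $V_{j-1}\le2\delta^2$ implies $|\nabla S(\bar\xi_{j-1})|+|\nabla k(x_{j-1})|\lesssim\delta$. Lemma 4.5(a) therefore gives

$$|b^j|+|b^{j-1}|\lesssim\delta+\sqrt{T_j}. \tag{A.7}$$

**Step 2: One iteration.** Put $d^j=\Sigma^{-1}b^j-B(f^j-x)$. By (4.2),

$$\zeta^j=\mathcal K(x)+B(f^j-x)-\Delta d^j+e^j,\qquad|e^j|\lesssim t_j^2.$$

Averaging gives

$$\bar\zeta_j=\mathcal K(x)+B(x_j-x)-r_j+\bar e_j, \tag{A.8}$$

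where $r_0=\bar e_0=0$ and

$$r_j=(1-\varepsilon)r_{j-1}+\varepsilon\Delta d^j,\qquad\bar e_j=(1-\varepsilon)\bar e_{j-1}+\varepsilon e^j.$$

By (A.6), $|\bar e_j|\lesssim Z^2$. For $j\geq 1$, summation by parts yields

$$r_j=\varepsilon\Big[d^j-(1-\varepsilon)^{j-1}d^0-\varepsilon\sum_{i=1}^{j-1}(1-\varepsilon)^{j-1-i}d^i\Big]. \tag{A.9}$$

Convexity of $\Gamma$ and (2.3) for $S$ imply

$$N\big(\Gamma(\bar\xi_j)-\Gamma(\bar\xi_{j-1})\big)+c|\nabla S(\xi^j)-\nabla S(\bar\xi_{j-1})|^2\le\langle s^j,a^j\rangle+\langle\eta^j,\zeta^j-\bar\zeta_{j-1}\rangle. \tag{A.10}$$

Substitute $\eta=b+w$ on the right. The terms containing $w$ cancel, because

$$y^j-\bar y_{j-1}-Aa^j=(y^j-Af^j)-(\bar y_{j-1}-Ax_{j-1})\in\mathcal L.$$

We have $M\Delta\beta^j=(\tau^{-1}\Delta f^j-B^T\Delta b^j,\ \Delta d^j)$. By (4.2) and (A.8), the right side of (A.10) therefore equals

$$-\langle\Delta\beta^j,(a^j,b^j)\rangle_M-\langle\nabla k(p^{j-1}),a^j\rangle+\langle b^j,r_{j-1}\rangle+O\big((|b^j|+|b^{j-1}|)t_j^2\big).$$

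Next, use $(a^j,b^j)-\Delta\beta^j=(f^{j-1}-x_{j-1},b^{j-1})$ and $f^j-x_j=(1-\varepsilon)a^j$. These give

$$\begin{aligned}
\langle\Delta\beta^j,(a^j,b^j)\rangle_M={}&\tfrac12|(f^j-x_j,b^j)|_M^2-\tfrac12|(f^{j-1}-x_{j-1},b^{j-1})|_M^2+\tfrac12|\Delta\beta^j|_M^2\\
&+\varepsilon\,\frac{1-\varepsilon/2}{\tau}|a^j|^2-\varepsilon\langle b^j,Ba^j\rangle .
\end{aligned}$$

For $k$, put $h^j=\nabla k(p^{j-1})-\nabla k(x_{j-1})$. The descent lemma, Lemma 4.4 and Young's inequality give

$$\begin{aligned}
&N\big(k(x_j)-k(x_{j-1})\big)-\langle\nabla k(p^{j-1}),a^j\rangle\le-\langle h^j,a^j\rangle+\frac{\varepsilon\ell}2|a^j|^2\\
&\qquad\le-\Big(\frac1{\ell'}-\frac1{\ell''}\Big)|h^j|^2+\frac{\ell''}4|f^j-p^{j-1}|^2+\frac{\varepsilon\ell}2|a^j|^2+C(\delta t_j^2+t_j^4).
\end{aligned}$$

**Step 3: Summation.** Condition (4.1) implies $\tau\ell<2$, so $(1-\varepsilon/2)/\tau-\ell/2\ge c$ for large $N$. Also, $f^j-p^{j-1}$ equals $\Delta f^j$ when $\nu=\frac12$ and $\Delta f^j-\Delta f^{j-1}$ when $\nu=2$. In both cases,

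$$\frac{\ell''}4\sum|f^j-p^{j-1}|^2\le\frac{\nu\ell''}2\sum|\Delta f^j|^2+C\Lambda^2\delta^2.$$

Sum the estimates of Step 2, and use (A.4) and (A.7). We obtain

$$\begin{aligned}
\mathcal E_n+cI_n+c\sum T_j\le\mathcal E_0+C\Lambda^2\delta^2&+C\sum|b^j|\big(|r_{j-1}|+\varepsilon|a^j|\big)\\
&+C\sum\big((\delta+\sqrt{T_j})t_j^2+t_j^4\big).
\end{aligned}$$

We bound the terms on the right in turn.

- By (4.4), $\mathcal E_0\le N\varphi_N(f^0)+C\Lambda\delta Z$.
- Put $Q^2=\varepsilon\sum|b^j|^2$, so that $Q^2\lesssim\delta^2+\varepsilon\sum T_j$ by (A.7). We have $|d^0|\lesssim Z$ and $|d^j|\lesssim|b^j|+t_j$. By (A.9), (A.6) and Cauchy–Schwarz, the first sum contributes at most $CQ(Q+Z)$. For large $N$, this is at most $\frac c4\sum T_j+C\delta Z+C\varepsilon Z^2$.
- By Young's inequality and (A.6), the second sum contributes at most $\frac c4\sum T_j+C\mu Z^2$.

Since $\Lambda\delta\le Z$, we conclude, with a new $c$, that

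$$\mathcal E_n+cI_n+c\sum T_j\le N\varphi_N(f^0)+C\Lambda\delta Z_n+C\mu Z_n^2. \tag{A.11}$$

Now use $\Lambda\delta Z_n\le N^{-1/2}Z_n^2+N^{1/2}\Lambda^2\delta^2$ and $R^2\le2\tau N\delta^2$. For $N_0$ large and $\chi_0$ small, (A.11) yields

$$\mathcal E_n+c_2I_n+c_2\sum T_j\le2N\delta^2, \tag{A.12}$$

where $c_2>0$ is independent of $\Lambda$ and $C_0$. Since $V_n\ge0$ and $M\succeq cI$, this implies (A.5) at $j=n$ for a suitable $C_0$ independent of $\Lambda$.

The induction is complete. So (A.5), (A.11) and (A.12) hold up to $N$, and the second bound in (4.6) follows.

**Step 4: Return to the envelope.** Call $n\in[1,N]$ *good* if $T_n\le8\delta^2/c_2$. By (A.12), every set of $N/4$ indices contains a good one.

At a good index, (A.7) gives $|b^n|+|\Delta\beta^n|+|\Delta f^{n-1}|\le C_2\delta$, with $C_2\geq 1$ independent of $\Lambda$. We set $\Lambda=2C_2$. Then (4.7) holds at every good index.

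Fix a good $n$. Put $Z=Z_n$ and $Y=Z+|f^n-x_n|$, so that $Y\lesssim\sqrt N\delta$. By (A.12), $Q\lesssim\delta$. Hence (A.9) gives $|r_n|\lesssim\varepsilon Y$.

The vector $Ax_n-\bar y_n$ lies in $\mathcal L$. It equals the $\mathcal Y_A$-component of $r_n$, because $A$ is linear and so $e^j$ has no such component. Lemma 4.5(b) provides $x'$ with

$$|x'-x_n|\lesssim\varepsilon Y,\qquad\tilde G(x')+\tilde E(Ax')\le\tilde G(x_n)+\tilde E(\bar y_n).$$

By (A.8), $|(x',\mathcal K(x'))-\bar\xi_n|\lesssim\varepsilon Y+Z^2$. By (2.2) and (A.5), $|\nabla S(\bar\xi_n)|+|\nabla k(x_n)|\lesssim\delta$. Consequently,

$$N\varphi(x')\le NV_n+CN\delta(\varepsilon Y+Z^2)+CN(\varepsilon Y+Z^2)^2\le NV_n+C\delta Y+C\mu Y^2 .$$

Since $|b^n|\lesssim\delta$, we also have

$$\tfrac12|(f^n-x_n,b^n)|_M^2\ge\frac{|f^n-x'|^2}{2\tau}-C\delta Y-C\varepsilon Y^2.$$

Inserting both bounds in (A.11) gives

$$N\varphi(x')+\frac{|f^n-x'|^2}{2\tau}+cI_n\le N\varphi_N(f^0)+C\Lambda\delta Y+C\mu Y^2. \tag{A.13}$$

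By definition, $N\varphi_N(f^0)\le N\varphi(x')+|f^0-x'|^2/(2\tau)$, and $|f^0-x'|\lesssim Z+\varepsilon Y$. So (A.13) implies $Y^2\lesssim Z^2+ZY+\mu Y^2$. For small $\mu$ this gives $Y\lesssim Z$, which proves the first bound in (4.6). Moreover, (A.13) becomes

$$N\big(\varphi_N(f^n)-\varphi_N(f^0)\big)\le-cI_n+C\Lambda\delta Z+C\mu Z^2. \tag{A.14}$$

**Step 5: Choice of the index.** It remains to find a good index at which (4.5) holds with $Z=Z_n$.

Suppose first that $I_{N/2}\ge R^2/100$. Choose a good $n>N/2$. Then $I_n\ge(Z^2-\Lambda^2\delta^2)/101$. For small $\mu$, (A.14) and Young's inequality give (4.5).

Suppose instead that $I_{N/2}<R^2/100$. At least $N/4$ of the indices $n\le N/2$ satisfy $|a^n|^2\le4I_{N/2}$. Choose a good one among them. Then $|f^n-x|\le3\sqrt{I_{N/2}}\le0.3R$. Using $x$ as a competitor in $\varphi_N(f^n)$, we get

$$N\big(\varphi_N(f^n)-\varphi_N(f^0)\big)\le-\frac{0.91R^2}{2\tau}.$$

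Here $R^2\ge(Z^2-\Lambda^2\delta^2)/1.01$, so (4.5) holds again. ∎

### A.6. Proof of Theorem 4.7

*Parameters.* Replacing $\psi(t)$ by $\psi(t)+2\sqrt t$ preserves (2.1), so we may assume $\psi'(t)\ge t^{-1/2}$. Shrink $\rho$ so that $2\rho<\rho_0$, so that (2.1) applies for $|f|\le2\rho$, and so that the $\rho$-ball around $\hat\beta$ lies in $U$.

For a large constant $H$ and then a small $\delta_0$, define

$$\delta_i=2^{-i}\delta_0,\qquad N_i=4\big\lceil H\delta_i\,\psi'(\delta_i^2/32)\big\rceil .$$

Then $N_i\ge4H$. Also $N_i\le2N_{i+1}$, because $\psi'$ is nonincreasing. Since $\varphi\ge0$, it follows that $\varphi_{N_{i+1}}\le2\varphi_{N_i}$.

Concavity gives $\frac34t\psi'(t)\le\psi(t)-\psi(t/4)$. With constants that may now depend on $H$, this implies

$$\sum_{i\ge0}N_i\delta_i\lesssim\psi(\delta_0^2). \tag{A.15}$$

So we can ensure $N_i\ge\max(N_0,16C_1)$ and $N_i\delta_i\le\chi_0$ for all $i$.

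The point $\hat\beta$ is a fixed point of the continuous iteration, and $\varphi_N(f)\le|f|^2/(2\tau N)$. If $\beta^0$ is close enough to $\hat\beta$, then (4.4) therefore holds at $m_0=1$ with the parameters of index $i=0$.

*One stage.* Suppose that (4.4) holds at an index $m$ with $(\delta,N)=(\delta_i,N_i)$. Apply Lemma 4.6 and distinguish two cases.

*Case 1: $\varphi_N(f^m)>\delta^2/16$.* Either $R^2>\tau N\delta^2/16$, or $\delta^2/32<\varphi(x)\le\delta^2$. In the second event, Fermat's rule gives $(f^m-x)/(\tau N)\in\partial\varphi(x)$, and (2.1) yields

$$R\ge\frac{\tau N}{\psi'(\delta^2/32)}\ge4\tau H\delta .$$

For large $H$, both events imply $Z\ge\delta$ and $c_1Z^2\ge2C_1\delta^2$. By (4.5), the envelope decreases by at least $c_1Z^2/(2N)$. By (4.7), condition (4.4) holds at $n$ with the same parameters, and we repeat.

*Case 2: $\varphi_N(f^m)\le\delta^2/16$.* By (4.5), $\varphi_{N_i}(f^n)\le\delta_i^2/8$. Hence $\varphi_{N_{i+1}}(f^n)\le\delta_{i+1}^2$. Together with (4.7), this is (4.4) with parameters $(\delta_{i+1},N_{i+1})$. We set $m_{i+1}=n$ and end stage $i$.

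Within stage $i$, the blocks of Case 1 satisfy $\sum Z^2\le2N_i\delta_i^2/c_1$ and $Z\ge\delta_i$. So there are $O(N_i)$ of them, and $\sum Z\lesssim N_i\delta_i$. With (4.6), this gives

$$m_{i+1}-m_i\lesssim N_i^2,\qquad\max_{m_i\le j\le m_{i+1}}\big(|f^j-f^{m_i}|+|b^j|\big)\lesssim N_i\delta_i. \tag{A.16}$$

The same bounds hold for every initial part of a stage. By (A.15), all iterates constructed so far satisfy

$$|\beta^j-\hat\beta|\lesssim|\beta^0-\hat\beta|+\psi(\delta_0^2).$$

For small $\delta_0$ and $U_0$, they therefore remain in the $\rho$-ball. By induction over the blocks, every application of Lemma 4.6 is justified.

*The limit.* By (A.15) and (A.16), $f^n$ converges to some $f^*$, and $b^n\to0$. Hence $\beta^n\to\beta^*=(f^*,\hat u,v^*)$. The limit is a fixed point of (3.1), so it satisfies (1.3).

The minimizers in $\varphi_{N_i}(f^{m_i})$ lie within $\sqrt{2\tau N_i}\,\delta_i$ of $f^{m_i}$ and have $\varphi\le\delta_i^2$. They converge to $f^*$. Lower semicontinuity and $\varphi\geq 0$ give $\varphi(f^*)=0$.

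*The rates.* If the exponent is $\vartheta$, then $N_i$ has order $\delta_i^{1-2\vartheta}$. For $m_i\le n\le m_{i+1}$, (A.16) gives

$$|\beta^n-\beta^*|\lesssim\sum_{l\ge i}N_l\delta_l\lesssim\delta_i^{2-2\vartheta},\qquad n\lesssim\sum_{l\le i}\delta_l^{2-4\vartheta}.$$

The last sum equals $i+1$ if $\vartheta=\frac12$, and it is $O(\delta_i^{2-4\vartheta})$ otherwise. Eliminating $i$ proves (4.8). ∎
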